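\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Law}{\mathsf{L}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{assumptions*}{Assumptions}

\title{From Forgetting to Calibration:\\
A Memory Threshold for Learning the Strength\\ of Possibilistic Bayes from Its Normalising Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

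\begin{document}
\maketitle

\begin{abstract}
The learning rate of the possibilistic Bayes rule cannot be selected by maximising the evidence. This paper asks whether its calibrated value can be recovered by any statistic of the normalising constants that a single sequential run produces. For independent, identically distributed, smooth and strongly convex losses with finite moments, a Gaussian prior, and deterministic discounting with memory $N_t\to\infty$, a consistent estimator exists if and only if $\sum_t N_t^{-2}=\infty$. The exact rule has $N_t=t+1$ and fails already in scalar least squares, where an estimator that is correct for the Gaussian location model returns the same limit on heteroscedastic models whose calibrated rates fill $(0,\infty)$. For memory $t^\beta$ in dimension at least two, the minimax error after $n$ steps has order $n^{\beta-1/2}$ when $1/3\le\beta<1/2$ and $(\log n)^{-1/2}$ when $\beta=1/2$.
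\end{abstract}

%%%%
\section{Introduction}

A loss-based update needs a learning rate, and the coverage of the resulting regions depends on it. Every update also returns a normalising constant, which records how well the new observation agreed with what was already known. These constants cost nothing extra and require no ground truth. It is therefore natural to ask: \emph{can an updating rule find its own learning rate by watching its normalising constants?}

\citet{hc2026} argue for a negative answer in possibility theory. They obtain the sup-normalised product of prior and exponentiated loss as the update that neither loses nor creates information. They then observe that its normalising constant, the \emph{evidence}, is non-increasing in the learning rate, or \emph{strength}. Maximising the evidence thus selects the smallest strength allowed. They conclude that the evidence does not identify the strength, which should instead be chosen to give correct coverage.

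This argument excludes one estimator. It leaves open whether the strength that gives correct coverage can be extracted from the evidence in some other way. We determine how far the negative conclusion extends. Consider the recursion
\begin{equation}
\label{eq:filter}
\pi_t(\theta)=\frac{\pi_{t-1}(\theta)^{\gamma_t}\exp(-w_t\ell_t(\theta))}{c_t},
\qquad
c_t=\sup_{\vartheta}\pi_{t-1}(\vartheta)^{\gamma_t}\exp(-w_t\ell_t(\vartheta)),
\end{equation}
with independent and identically distributed (i.i.d.) losses $\ell_t$, a Gaussian prior $\pi_0$, working strengths $w_t>0$ and discounts $\gamma_t\in(0,1]$. The exact possibilistic Bayes rule is the case $\gamma_t=1$. The \emph{memory} of the recursion is
\begin{equation}
\label{eq:memory}
N_0=1,\qquad N_t=\gamma_tN_{t-1}+1 .
\end{equation}
The answer turns out to depend on whether $\sum_tN_t^{-2}$ converges, so that the critical memory is $\sqrt t$. In particular, the rule that conserves information cannot calibrate itself from its evidence, whereas rules that discard enough information can.

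\paragraph{Contributions.}
We study the two sides of this threshold in turn.
\begin{itemize}
\item \textbf{Regime 1 (long memory).} We exhibit a class of scalar least-squares models in which the calibrated strength takes every positive value. On the event $\sum_tN_t^{-2}<\infty$, the law of the infinite sequence $(c_t)$ under each of them is absolutely continuous with respect to its law under the Gaussian location model (Theorem~\ref{thm:lower}). The discounts, and working strengths within a fixed compact range, may be chosen adaptively from past evidence. For the exact rule, every evidence-based choice of cut that has the usual $n^{-1/2}$ width in the Gaussian model has arbitrarily low limiting coverage on some model in the class (Corollary~\ref{cor:coverage}).

\item \textbf{Regime 2 (short memory).} For smooth, strongly convex losses with finite moments, in any dimension, we give an explicit estimator that is consistent for every deterministic schedule with $N_t\to\infty$ and $\sum_tN_t^{-2}=\infty$ (Theorem~\ref{thm:upper}). The memory need not be monotone or slowly varying.

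\item \textbf{Rates near the threshold.} For $N_t=(t+1)^\beta$ with $1/3\le\beta\le1/2$, in dimension at least two, we find the minimax rate over such losses (Theorem~\ref{thm:rate}). It is attained by regressing $\log c_t$ on $1/N_t$.
\end{itemize}

%%%%
\section{Related work}

The choice of learning rate in generalised Bayesian inference \citep{bissiri2016} is usually made with access to the observations, through predictive loss \citep{grunwald2017}, information matching \citep{lyddon2019} or bootstrap coverage \citep{syring2019}. Our target is the magnitude adjustment used by \citet{ribatet2012}, which comes from the limit law of a misspecified likelihood ratio \citep{kent1982}. With the observations in hand it is easily estimated by a sandwich formula \citep{white1980}.

Existing negative results concern particular uses of a statistic. \citet{jewson2022} point out that maximising a generalised marginal likelihood can give degenerate hyperparameters. \citet{le2026} shows that a posterior predictive check can be uninformative about the learning rate in Gaussian linear models. \citet{mcalinn2026} note that adding a function of the data to the loss changes the evidence without changing the posterior. Our lower bounds cover all statistics of the evidence sequence. They also do not rely on that shift, since every loss used in them has infimum zero.

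Discounting by powers is classical in recursive estimation \citep{kulhavy1993}. For squared loss, $-2\log c_t$ is the normalised innovation squared, which is used to tune Kalman filters when the true state is unavailable \citep{chen2018}. In a homoscedastic Gaussian regression with flat prior and no discounting, the normalised innovations are exactly i.i.d.\ \citep{brown1975}. Our estimator builds on the known fact that, in steady state, excess loss is to first order proportional to the gain \citep{eleftheriou1986,yaida2019}. It is similar in spirit to the slope heuristic of \citet{birge2007}.

Square-summability criteria for absolute continuity go back to \citet{kakutani1948}. We use their predictable form, due to Kabanov, Liptser and Shiryaev \citep[see][Chs.~IV--V]{jacod2003}. \citet{harris1997} studied such a criterion for coin tosses perturbed by a hidden renewal process, and \citet{levin2001} showed that it is not always decisive there. In our problem the hidden process is the estimation error, which is driven by the same noise as the evidence.

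The closest work is that of \citet{hc2026}, from which we take the update, the reading of $-\log\pi$ as information, the squared-loss example and the question. Theorem~\ref{thm:lower} extends their conclusion from evidence maximisation to every estimator based on the realised evidence sequence. Theorem~\ref{thm:upper} shows where this extension stops.

%%%%
\section{Possibilistic Filtering}
\label{sec:setting}

A possibility function on $\R^d$ is a map into $[0,1]$ with supremum one. Its $\alpha$-cut is the set where it is at least $\alpha$. We take $\pi_0(\theta)=\exp(-|\theta|^2/2)$, to which any non-degenerate Gaussian prior reduces by an affine change of parameter. The losses $\ell_1,\ell_2,\dots$ are i.i.d.\ copies of a random function $\ell$ with law $P$. A loss is \emph{anchored} if $\inf_\theta\ell(\theta)=0$, in which case $e^{-\ell}$ is a possibility function and $c_t\le1$. We write
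\[
D_t\doteq-\log c_t,\qquad a_t\doteq\frac1{N_t},\qquad S_n\doteq\sum_{t=1}^na_t^2,\qquad \bar a_n\doteq\frac1n\sum_{t=1}^na_t ,
\]
and call $a_t$ the \emph{gain}. From \eqref{eq:memory},
\begin{equation}
\label{eq:basic}
\gamma_tN_{t-1}a_t=1-a_t,\qquad N_t\le N_{t-1}+1,\qquad a_{t-1}\le2a_t .
\end{equation}

\paragraph{Discounting as information loss.}
Since $\pi^\gamma\ge\pi$ for $\gamma\le1$, a discount loses information without creating any, in the pointwise order used by \citet{hc2026}. One step of \eqref{eq:filter} is such a loss followed by their exact update. With no discounting and a constant strength $w$, the product $c_1\cdots c_n$ is the batch evidence $\sup_\theta\pi_0(\theta)\exp(-w\sum_{t\le n}\ell_t(\theta))$. Observing $(c_t)$ then amounts to observing the evidence at every sample size.

\paragraph{The calibrated strength.}
Let $\theta^*$ minimise $\E\ell(\theta)$, and set
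\[
H\doteq\E\nabla^2\ell(\theta^*),\qquad
J\doteq\E\big[\nabla\ell(\theta^*)\nabla\ell(\theta^*)^\top\big],\qquad
\kappa\doteq\tr(H^{-1}J),\qquad
w^*\doteq d/\kappa ,
\]
the last when $\kappa>0$. For the exact rule at unit strength, the classical limit of $-2\log\pi_n(\theta^*)$ is a weighted sum of $\chi^2_1$ variables with mean $\kappa$ \citep{kent1982}. Tempering by $w^*$ restores the nominal mean $d$. When $J$ is proportional to $H$, which is automatic for $d=1$, it restores the whole $\chi^2_d$ law and so calibrates every cut.

\paragraph{Evidence-based estimators.}
An estimator at time $n$ is \emph{evidence-based} if it is a measurable function of $(c_1,\dots,c_n)$. It may depend on the schedule $(\gamma_t,w_t)$, but has no other access to the losses or the posteriors. We denote by $\Law_P$ the law of the infinite sequence $(c_t)_{t\ge1}$.

%%%%
\section{Regime 1: Long Memory}
\label{sec:long}

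\subsection{A class of least-squares models}

We use a random-design version of the example in \citet[App.~B]{hc2026}. Let $d=1$ and
\[
\ell_t(\theta)=\tfrac12(y_t-\theta x_t)^2,\qquad y_t=\theta^*x_t+e_t ,
\]
where the pairs $(x_t,e_t)$ are i.i.d.\ copies of $(x,e)$. Let $\varphi$ be the standard normal density.

\begin{assumptions*}[Symmetric regression, adaptive schedule]
Assume:
\begin{enumerate}[label=A1.\arabic*,leftmargin=35pt]
\item\label{A11} (\emph{Marginals}) $e$ is standard normal, and $x\in[1/L,L]$ for some $L\ge1$.
\item\label{A12} (\emph{Symmetric dependence}) The law of $(x,e)$ is $q(x,e)\varphi(e)\,\lambda(\mathrm dx)\,\mathrm de$ for a probability measure $\lambda$ on $[1/L,L]$. The function $q$ is positive, even and $C^2$ in $e$, and $q$, $\partial_eq$, $\partial_e^2q$ are bounded.
\item\label{A13} (\emph{Schedule}) $(\gamma_t,w_t)$ is a measurable function of $(c_1,\dots,c_{t-1})$ with values in $(0,1]\times[1/K,K]$, for some $K\ge1$.
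\end{enumerate}
\end{assumptions*}

Let $\G$ be the class of models satisfying \ref{A11}--\ref{A12}, with any $\theta^*\in\R$. Their losses are anchored, $\E[e\mid x]=0$, and $\kappa=\E[x^2e^2]/\E[x^2]$. The Gaussian location model $P_0\in\G$ has $x\equiv1$, $\theta^*=0$ and $w^*=1$.

Every $\kappa\in(0,\infty)$ occurs in $\G$. To see this, let $x\in\{1,L\}$ with $\PP(x=L\mid e)=s(e)$, where $s$ is smooth and even, with values in $(0,1)$ and bounded derivatives. As $L$ grows from $1$ to $\infty$, $\kappa$ moves continuously from $1$ towards $\E[e^2s(e)]/\E[s(e)]$. This ratio is arbitrarily small if $s$ is a narrow bump at zero, and arbitrarily large if $s$ is a pair of narrow bumps far from zero.

The posterior is Gaussian. Write $A_t$ for its precision and $\theta^*+\delta_t$ for its mode. Completing the square in \eqref{eq:filter} gives
\begin{equation}
\label{eq:rls}
A_t=\gamma_tA_{t-1}+w_tx_t^2,\qquad A_t\delta_t=\gamma_tA_{t-1}\delta_{t-1}+w_tx_te_t ,
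\end{equation}
and
\begin{equation}
\label{eq:innovation}
c_t=\exp\big(-\tfrac12w_tR_t^2\big),\qquad
R_t\doteq\frac{|e_t-x_t\delta_{t-1}|}{\sqrt{1+b_tx_t^2}},\qquad
b_t\doteq\frac{w_t}{\gamma_tA_{t-1}} .
\end{equation}
The following standard calculation shows that $\kappa$ is the only unknown needed for calibration, with or without discounting. Let $M_0=1$ and $M_t=\gamma_t^2M_{t-1}+1$. For the exact rule, $M_t=N_t$.

\begin{proposition}[Calibration of cuts]
\label{prop:wilks}
Let $P\in\G$, let $w_t=1$, and let the discounts be deterministic with $M_n\to\infty$. Then $-2(N_n/M_n)\log\pi_n(\theta^*)$ converges in distribution to $\kappa\chi^2_1$.
\end{proposition}

\begin{proof}
The statistic equals $(A_n\delta_n/\sqrt{M_n})^2/(A_n/N_n)$. By \eqref{eq:rls}, and up to a bounded prior term, $A_n\delta_n$ is a weighted sum of the centred variables $x_te_t$. The weights lie in $(0,1]$ and their squares sum to $M_n+O(1)$. Lyapunov's theorem gives $A_n\delta_n/\sqrt{M_n}\Rightarrow N(0,\E[x^2e^2])$. Since $N_n\ge M_n\to\infty$, Chebyshev's inequality gives $A_n/N_n\to\E[x^2]$ in probability.
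\end{proof}

\subsection{Non-identifiability from the whole evidence sequence}

Under \ref{A13}, the sequences $(c_t)$ and $(R_t)$ determine each other. Let $\Q$ be the law of $(c_t)$ obtained when the $R_t^2$ are i.i.d.\ $\chi^2_1$. This law does not depend on the model. The event
\[
\Ev\doteq\Big\{\sum_{t\ge1}N_t^{-2}<\infty\Big\}
\]
is determined by $(c_t)$, and it is certain for the exact rule.

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{A13}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $P\in\G$,
\[
\Law_P(\cdot\cap\Ev)\ \ll\ \Q(\cdot\cap\Ev)\ \ll\ \Law_{P_0}.
\]
Hence, if evidence-based estimators $\hat w_n$ converge in probability to $1$ under $P_0$, then $\Law_P(\Ev\cap\{|\hat w_n-1|>\varepsilon\})\to0$ for every $P\in\G$ and $\varepsilon>0$.
\item Suppose that $N_t\ge n_t$ for all $t\ge1$ and all evidence sequences, where the $n_t>1$ are deterministic and $\sum_tn_t^{-2}<\infty$. Then for all $w>0$ and $\varepsilon>0$ there is $P\in\G$ with $w^*(P)=w$ and $\TV(\Law_P,\Q)\le\varepsilon$.
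\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its starting point is that the evidence does not record the sign of the residual. By symmetry, the estimation error therefore perturbs the law of $R_t$ only at order $\delta_{t-1}^2$, which is typically at most of order $a_t$. The squared Hellinger distance is then of order $a_t^2$. What requires work is to control $\sum_t\delta_t^4$ under an adaptive schedule, both in the true model and when the residual sizes are forced to be i.i.d.

One might hope to obtain coverage without consistency, by using a conservative or self-normalised threshold. Part (ii) excludes this too.

\begin{corollary}[Loss of coverage]
\label{cor:coverage}
Let $w_t=1$, and let the discounts be deterministic with $\sum_tN_t^{-2}<\infty$ and $M_n\to\infty$, as for the exact rule. Let $\tau_n$ be evidence-based thresholds that are bounded in probability under $P_0$, and consider the cuts
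\[
C_n=\{\theta:-2(N_n/M_n)\log\pi_n(\theta)\le\tau_n\}.
\]
For every $\varepsilon>0$ there is a model in $\G$ under which $\limsup_n\PP(\theta^*\in C_n)\le\varepsilon$.
\end{corollary}

\begin{proof}
Since $\Q\ll\Law_{P_0}$, there is $\tau$ with $\limsup_n\Q(\tau_n>\tau)\le\varepsilon/3$. Choose $\kappa$ with $\PP(\kappa\chi^2_1\le\tau)\le\varepsilon/3$. Theorem~\ref{thm:lower}(ii), with $n_t=N_t$, gives a model with this $\kappa$ and $\TV(\Law_P,\Q)\le\varepsilon/3$. Proposition~\ref{prop:wilks} completes the proof.
\end{proof}

The model in Corollary~\ref{cor:coverage} is fixed before $n$ tends to infinity. It has bounded design and Gaussian residuals, and sandwich intervals have the correct limiting coverage for it.

\begin{remark}[One constant per step]
\label{rem:probe}
Theorem~\ref{thm:lower} concerns the constants that the recursion actually produces. It does not extend to evaluations at other strengths. For the exact rule at unit strength, suppose that $c_t'=\sup_\theta\pi_{t-1}(\theta)e^{-2\ell_t(\theta)}$ is also computed. Then \eqref{eq:innovation} gives
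\[
\log\frac{c_t'}{c_t^2}=\frac{b_tx_t^2(e_t-x_t\delta_{t-1})^2}{(1+b_tx_t^2)(1+2b_tx_t^2)} .
\]
Almost surely, $tb_t\to1/\E[x^2]$ and $\delta_t\to0$, so $n^{-1}\sum_{t\le n}t\log(c_t'/c_t^2)\to\kappa$. Trying two strengths on the same observation thus reveals $w^*$. Alternating them between observations is covered by \ref{A13} and does not.
\end{remark}

%%%%
\section{Regime 2: Short Memory}
\label{sec:short}

The positive result needs neither symmetry nor quadratic losses, and holds for any $d\ge1$.

\begin{assumptions*}[Regular losses, deterministic schedule]
For some $B\ge1$, assume:
\begin{enumerate}[label=A2.\arabic*,leftmargin=35pt]
\item\label{A21} (\emph{Curvature}) Almost surely, $\ell$ is $C^2$, the eigenvalues of $\nabla^2\ell$ lie in $[1/B,B]$ everywhere, and $\nabla^2\ell$ is $B$-Lipschitz in operator norm.
\item\label{A22} (\emph{Moments}) $|\theta^*|\le B$, $\E\nabla\ell(\theta^*)=0$, $\E[\ell(\theta^*)^2]\le B$ and $\E|\nabla\ell(\theta^*)|^4\le B$.
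\item\label{A23} (\emph{Schedule}) $w_t=1$ and the discounts are deterministic.
\end{enumerate}
\end{assumptions*}

Every model in $\G$ satisfies \ref{A21}--\ref{A22} for some $B$. Let $f_t\doteq-a_t\log\pi_t$ be the pointwise information per unit of memory. By \eqref{eq:filter} and \eqref{eq:basic},
\begin{equation}
\label{eq:balance}
f_t=(1-a_t)f_{t-1}+a_t(\ell_t-D_t).
\end{equation}
This is the conservation identity of \citet{hc2026}, applied after the discount. Evaluating it at $\theta^*$ relates the observed $D_t$ to the unobserved information held against the true parameter.

\begin{proposition}[Evidence and gain]
\label{prop:slope}
Under Assumptions~\ref{A21}--\ref{A23}, with $\sigma\doteq\E\ell(\theta^*)$,
\begin{equation}
\label{eq:slope}
a_t(\sigma-D_t)=\frac\kappa4a_t^2+a_t\zeta_t+(W_t-W_{t-1})+r_t ,
\end{equation}
where $(\zeta_t)$ is a martingale difference sequence and
\[
\E\zeta_t^2\le C,\qquad\E|W_t|\le Ca_t,\qquad\E|r_t|\le Ca_t^{5/2},
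\]
for a constant $C$ depending only on $B$ and $d$.
\end{proposition}

\begin{proof}
Write $\langle u,v\rangle=u^\top H^{-1}v$, with associated norm $\|\cdot\|$. Set
\[
g_t=\nabla\ell_t(\theta^*),\qquad Y_t=f_t(\theta^*),\qquad X_t=\nabla f_t(\theta^*),\qquad H_t=\nabla^2f_t(\theta^*),
\]
so that $\E\|g_t\|^2=\kappa$. By \eqref{eq:balance}, up to an additive constant, $f_t$ is a convex combination of $-\log\pi_0,\ell_1,\dots,\ell_t$ with deterministic weights at most $a_t$. The squares of these weights sum to at most $a_t$. Independence therefore gives
\[
\E|X_t|^4\le Ca_t^2,\qquad \E|H_t-H|_{\mathrm{op}}^2\le Ca_t .
\]
The functions $u\mapsto f_t(\theta^*+u)-Y_t$ and $u\mapsto X_t^\top u+\frac12u^\top H_tu$ differ by at most $B|u|^3/6$. By strong convexity, both attain their minima in $\{|u|\le B|X_t|\}$. These minima are $-Y_t$ and $-\frac12X_t^\top H_t^{-1}X_t$. Hence
\begin{equation}
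\label{eq:quadratic}
\E\big|Y_t-\tfrac12\|X_t\|^2\big|\le C\,\E\big[|X_t|^3+|X_t|^2|H_t-H|_{\mathrm{op}}\big]\le Ca_t^{3/2}.
\end{equation}
Evaluating \eqref{eq:balance} at $\theta^*$ gives the first identity below. Differentiating it gives $X_t=(1-a_t)X_{t-1}+a_tg_t$, and taking squared norms gives the second:
\begin{align*}
a_t(\ell_t(\theta^*)-D_t)&=Y_t-Y_{t-1}+a_tY_{t-1},\\
2a_t\|X_{t-1}\|^2&=\|X_{t-1}\|^2-\|X_t\|^2+a_t^2\|X_{t-1}\|^2+2a_t(1-a_t)\langle X_{t-1},g_t\rangle+a_t^2\|g_t\|^2 .
\end{align*}
Together they yield \eqref{eq:slope} with
\begin{align*}
W_t&=Y_t-\tfrac14\|X_t\|^2,\\
\zeta_t&=\sigma-\ell_t(\theta^*)+\tfrac12(1-a_t)\langle X_{t-1},g_t\rangle+\tfrac14a_t(\|g_t\|^2-\kappa),\\
r_t&=a_t\big(Y_{t-1}-\tfrac12\|X_{t-1}\|^2\big)+\tfrac14a_t^2\|X_{t-1}\|^2 .
\end{align*}
The three bounds follow from \ref{A22}, \eqref{eq:quadratic} and $a_{t-1}\le2a_t$.
\end{proof}

When \eqref{eq:slope} is summed, the terms in $W_t$ telescope however irregular the schedule is. The signal is then $\kappa S_n/4$ and the martingale noise is $O(\sqrt{S_n})$. It remains to remove the unknown $\sigma$, which we estimate over a much longer horizon. Define
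\[
\bar D_n\doteq\frac1n\sum_{t\le n}D_t,\qquad
k_n\doteq\big\lceil(n^{-1/2}+\bar a_n)^{-1/2}\big\rceil,\qquad
\hat\kappa_n\doteq\frac4{S_{k_n}}\sum_{t\le k_n}a_t(\bar D_n-D_t).
\]

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{A21}--\ref{A23}, if $N_t\to\infty$ and $\sum_tN_t^{-2}=\infty$, then $\E|\hat\kappa_n-\kappa|\to0$, uniformly over models with the same $B$ and $d$. In particular, $d/\hat\kappa_n\to w^*$ in probability whenever $\kappa>0$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\paragraph{The threshold between the two regimes.}
Since $\G$ contains models with $w^*\ne1$, Theorems~\ref{thm:lower}(i) and~\ref{thm:upper} combine into an exact criterion.

\begin{corollary}
\label{cor:dichotomy}
Under Assumption~\ref{A23}, and if $N_t\to\infty$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item some evidence-based estimator of $w^*$ is consistent for every model in $\G$;
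\item for each $d$, some evidence-based estimator of $w^*$ is consistent for every model that has $\kappa>0$ and satisfies \ref{A21}--\ref{A22} for some $B$;
\item $\sum_tN_t^{-2}=\infty$.
\end{enumerate}
\end{corollary}

For example, memory of order $\sqrt{t\log t}$ allows the strength to be learned, and memory of order $\sqrt t\log t$ does not.

\paragraph{Rates.}
The memory $N_t=(t+1)^\beta$ is produced by the discounts $\gamma_t=((t+1)^\beta-1)/t^\beta\in(0,1]$. Let $\mathcal C_B$ be the class of models with anchored losses that satisfy \ref{A21}--\ref{A22} and $\kappa\ge1/B$.

\begin{theorem}
\label{thm:rate}
Let $d\ge2$, $\beta\in[1/3,1/2]$, $N_t=(t+1)^\beta$ and $w_t=1$. There is $B_0$, depending only on $\beta$, such that for each fixed $B\ge B_0$, as $n\to\infty$,
\[
\inf_{\hat w_n}\ \sup_{P\in\mathcal C_B}\E|\hat w_n-w^*(P)|\ \asymp\
\begin{cases}
n^{\beta-1/2},&\beta<1/2,\\
(\log n)^{-1/2},&\beta=1/2,
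\end{cases}
\]
where the infimum is over evidence-based estimators. The rate is attained by $d/\max(\tilde\kappa_n,1/B)$, where
\[
\tilde\kappa_n\doteq4\,\frac{\sum_{t\le n}(a_t-\bar a_n)\log c_t}{\sum_{t\le n}(a_t-\bar a_n)^2}.
\]
The upper bound also holds for $d=1$, and the lower bound also holds for $0<\beta<1/3$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}.

%%%%
\section{Discussion}

For the exact possibilistic Bayes rule, the failure of evidence maximisation cannot be repaired by a better statistic of the realised constants. The same holds for every discounted rule with square-summable gains. Among deterministic schedules with memory tending to infinity, and for regular losses, these are the only cases of failure.

\paragraph{The cost of self-calibration.}
If $\sum_tN_t^{-2}=\infty$, then for every $\varepsilon>0$ the memory falls below $t^{1/2+\varepsilon}$ infinitely often. At those times the posterior retains a vanishing fraction of the weight of the data. A system that reports only its normalising constants must accept this loss in order to be calibrated from its reports. Remark~\ref{rem:probe} shows that, in least squares, reporting one more number per step avoids it.

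\paragraph{Future avenues.}
Theorem~\ref{thm:rate} does not determine the minimax rate for $\beta<1/3$ or for $d=1$, and Theorem~\ref{thm:upper} does not cover adaptive schedules. Also, when $J$ is not proportional to $H$, exact coverage depends on all the eigenvalues of $H^{-1}J$, and we recover only their sum. We do not know the memory threshold for the full spectrum.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

For two probability densities, let $h^2(p,p')\doteq1-\int\sqrt{pp'}=\frac12\int(\sqrt p-\sqrt{p'})^2$. Recall that $\TV\le\sqrt{2h^2}$. The first lemma is a discrete-time form of the Kabanov--Liptser--Shiryaev criterion, which we prove for completeness.

\begin{lemma}
\label{lem:hellinger}
Let $\mu$ and $\nu$ be laws of a sequence of random vectors, specified by transition kernels. Let $h_t^2$ be the squared Hellinger distance between their $t$-th kernels, viewed as a function of the first $t-1$ coordinates.
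\begin{enumerate}[label=(\roman*)]
\item For $n\le\infty$ and $s\in(0,1)$, the total variation distance between the laws of the first $n$ coordinates is at most $\mu(\sum_{t\le n}h_t^2>s)+\sqrt{2s}$.
\item If each kernel of $\mu$ is absolutely continuous with respect to that of $\nu$, then $\nu(G)=0$ implies $\mu(G\cap\{\sum_th_t^2<\infty\})=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $T\ge0$. Let $\mu^T$ use the kernels of $\mu$ up to time $T$ and those of $\nu$ afterwards. Let $\mu^{T,s}$ use the kernel of $\mu$ at step $t$ if $t\le T$ or $\sum_{T<j\le t}h_j^2\le s$, and that of $\nu$ otherwise.

Along every path, the squared Hellinger distances $\tilde h_t^2$ between the kernels of $\mu^{T,s}$ and $\mu^T$ sum to at most $s$. The geometric mean of the two $t$-th kernels, divided by $1-\tilde h_t^2$, is a probability kernel. The Hellinger affinity of $\mu^{T,s}$ and $\mu^T$ on $n$ coordinates is the expectation of $\prod_{t\le n}(1-\tilde h_t^2)$ under these normalised kernels, so it is at least $1-s$. Letting $n\to\infty$ gives $\TV(\mu^{T,s},\mu^T)\le\sqrt{2s}$.

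On the first $n$ coordinates, $\mu$ and $\mu^{T,s}$ agree on the event $\{\sum_{T<t\le n}h_t^2\le s\}$. For any event $G$ depending on those coordinates, it follows that
\[
\mu\Big(G\cap\Big\{\sum_{T<t\le n}h_t^2\le s\Big\}\Big)\le\mu^T(G)+\sqrt{2s}.
\]
Taking $T=0$ proves (i). In (ii) we have $\mu^T\ll\nu$, so $\mu^T(G)=0$. Take $n=\infty$, let $T\to\infty$, and then let $s\to0$.
\end{proof}

The next lemma shows that the estimation error affects a single evidence value only at second order.

\begin{lemma}
\label{lem:onestep}
Let $P\in\G$, $\delta\in\R$ and $b\ge0$. The variable $|e-x\delta|/\sqrt{1+bx^2}$ has a positive density $p_{\delta,b}$ on $(0,\infty)$, and
\[
h^2(p_{\delta,b},2\varphi)\le C(\delta^4+b^2),
\]
where $C$ depends only on the law of $(x,e)$.
\end{lemma}

\begin{proof}
Put $F_x(e)=q(x,e)\varphi(e)$ and $\rho_x=\sqrt{1+bx^2}$. Since $F_x$ is even,
\[
p_{\delta,b}(z)=\int\rho_x\big[F_x(\rho_xz+x\delta)+F_x(\rho_xz-x\delta)\big]\,\lambda(\mathrm dx)>0 ,
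\]
and $p_{0,0}=2\varphi$ by \ref{A11}. As $h^2\le1$, we may assume $|\delta|\le1$ and $b\le1$.

By \ref{A12}, $F_x$ and its first two derivatives are bounded in absolute value by $C(1+e^2)\varphi(e)$. Moreover, $\varphi(\rho z+u)\le\varphi(z)\exp(\rho Lz)$ for $\rho\ge1$, $|u|\le L$ and $z>0$. Expand the bracket in $x\delta$. The linear terms cancel, so it differs from $2F_x(\rho_xz)$ by at most $C\delta^2\exp(Cz)\varphi(z)$. Since $0\le\rho_x-1\le bL^2/2$, the mean value theorem gives $|\rho_xF_x(\rho_xz)-F_x(z)|\le Cb\exp(Cz)\varphi(z)$. Therefore
\[
|p_{\delta,b}(z)-2\varphi(z)|\le C(\delta^2+b)\exp(Cz)\varphi(z).
\]
The claim follows from $h^2(p,2\varphi)\le\int_0^\infty(p-2\varphi)^2/(2\varphi)$.
\end{proof}

Write $\E_{t-1}$ for conditional expectation given the past $\F_{t-1}$. We use the following theorem of \citet{robbins1971}. Suppose that $V_t\ge0$ is adapted, that $u_t,v_t\ge0$ are predictable, and that $\E_{t-1}V_t\le V_{t-1}+u_t-v_t$. Then, almost surely on $\{\sum_tu_t<\infty\}$, $V_t$ converges and $\sum_tv_t<\infty$.

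The third lemma bounds the cumulative fourth power of the error by the cumulative squared gain. Weighting the potential by the memory makes the bound valid for adaptive schedules.

\begin{lemma}
\label{lem:energy}
Let $N_t\ge1$ be predictable with $N_t\le N_{t-1}+1$, and let $a_t=1/N_t$. Let $X_t=(1-a_t)X_{t-1}+a_t\xi_t$ be a real adapted process with $\E_{t-1}\xi_t^4<\infty$. Whenever $N_t\ge12$ and
\begin{equation}
\label{eq:driftcondition}
X_{t-1}\E_{t-1}\xi_t\le X_{t-1}^2/4 ,
\end{equation}
it holds that
\begin{equation}
\label{eq:energy}
\E_{t-1}[N_tX_t^4]\le N_{t-1}X_{t-1}^4-X_{t-1}^4+35a_t^2\,\E_{t-1}\xi_t^4 .
\end{equation}
Consequently, $\sum_tX_t^4<\infty$ almost surely on the event where $\sum_ta_t^2<\infty$, $\sup_t\E_{t-1}\xi_t^4<\infty$, and \eqref{eq:driftcondition} holds for all large $t$.
\end{lemma}

\begin{proof}
Write $a=a_t$ and $X=X_{t-1}$. The inequality $(y+z)^4\le y^4+4y^3z+8y^2z^2+3z^4$ and \eqref{eq:driftcondition} give
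\[
\E_{t-1}[N_tX_t^4]\le(N_t-1)(1-a)^3X^4+X^4+8aX^2\E_{t-1}\xi_t^2+3a^3\E_{t-1}\xi_t^4 .
\]
For $a\le1/12$,
\[
(N_t-1)(1-a)^3=N_t-1-(1-a)(3-3a+a^2)\le N_{t-1}-\tfrac52 .
\]
Also, $8aX^2\E_{t-1}\xi_t^2\le\frac12X^4+32a^2\E_{t-1}\xi_t^4$. This proves \eqref{eq:energy}. For the last claim, apply the Robbins--Siegmund theorem with $V_t=N_tX_t^4$, $v_t=X_{t-1}^4$ and $u_t=(\E_{t-1}V_t-V_{t-1}+v_t)^+$. Each $u_t$ is finite, and \eqref{eq:energy} makes $(u_t)$ summable on the stated event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a reference law.}
Let $C_0=KL^2$. Since $A_0=N_0$, induction in \eqref{eq:rls} gives $A_t/N_t\in[1/C_0,C_0]$. Set $X_t=A_t\delta_t/N_t$ and $\xi_t=w_tx_te_t$. By \eqref{eq:basic} and \eqref{eq:rls},
\begin{equation}
\label{eq:comparison}
X_t=(1-a_t)X_{t-1}+a_t\xi_t,\qquad |\delta_t|\le C_0|X_t|,\qquad b_t\le\frac{KC_0}{N_t-1}.
\end{equation}
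Let $\mu_P$ be the i.i.d.\ law of $(x_t,e_t)_{t\ge1}$. Define $\nu_P$ by multiplying the $t$-th kernel of $\mu_P$ by
\[
2\varphi(R_t)\big/p_{\delta_{t-1},b_t}(R_t).
\]
The resulting kernel is a probability kernel equivalent to the original one. Under $\nu_P$, the variable $R_t$ has conditional density $2\varphi$, so the evidence has law $\Q$. The conditional law of $(x_t,e_t)$ given $R_t$ and the past is unchanged. By Lemma~\ref{lem:onestep}, the squared Hellinger distance between the two kernels satisfies
\begin{equation}
\label{eq:ht}
h_t^2=h^2(p_{\delta_{t-1},b_t},2\varphi)\le C(\delta_{t-1}^4+b_t^2).
\end{equation}

\emph{Step 2: $\Law_P(\cdot\cap\Ev)\ll\Q(\cdot\cap\Ev)$.}
Under $\mu_P$, symmetry gives $\E_{t-1}\xi_t=0$, and $\E_{t-1}\xi_t^4\le3K^4L^4$. Lemma~\ref{lem:energy}, \eqref{eq:comparison} and \eqref{eq:ht} show that $\sum_th_t^2<\infty$ almost surely on $\Ev$. If $G$ is an evidence event with $\Q(G\cap\Ev)=0$, Lemma~\ref{lem:hellinger}(ii) applied to $G\cap\Ev$ gives $\Law_P(G\cap\Ev)=0$.

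\emph{Step 3: $\Q(\cdot\cap\Ev)\ll\Law_{P_0}$.}
We need the same summability under $\nu_{P_0}$, where the $e_t$ are no longer centred. Here $x_t=1$. Put $\rho_t=\sqrt{1+b_t}$ and $Z_t=e_t-\delta_{t-1}$, so that $|Z_t|=\rho_tR_t$.

Under $\mu_{P_0}$, the conditional density of $Z_t$ is $\varphi(\cdot+\delta_{t-1})$. Its mean given $|Z_t|$ and the past is therefore $-|Z_t|\tanh(\delta_{t-1}|Z_t|)$. By Step 1, this remains true under $\nu_{P_0}$. Thus, under $\nu_{P_0}$,
\[
\delta_{t-1}\E_{t-1}Z_t=-\psi(\rho_t\delta_{t-1})\le-\psi(\delta_{t-1}),
\qquad
\psi(u)\doteq\int_\R uz\tanh(uz)\varphi(z)\,\mathrm dz ,
\]
because $\psi$ is even and strictly increasing on $[0,\infty)$. We have $\psi(0)=0$, and $v\tanh v\ge v^2-v^4/3$ gives $\psi(u)\ge u^2-u^4$.

We first show that $\delta_t\to0$ on $\Ev$. By \eqref{eq:rls}, $\delta_t=\delta_{t-1}+\alpha_tZ_t$, where $\alpha_t=w_t/A_t$ is predictable and $\alpha_t/a_t\in[1/(KC_0),KC_0]$. Hence
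\[
\E_{t-1}\delta_t^2\le\delta_{t-1}^2-2\alpha_t\psi(\delta_{t-1})+\alpha_t^2\rho_t^2 .
\]
On $\Ev$ we have $\rho_t\to1$ and $\sum_t\alpha_t^2\rho_t^2<\infty$. By the Robbins--Siegmund theorem, $\delta_t^2$ converges and $\sum_t\alpha_t\psi(\delta_{t-1})<\infty$. Since $N_t\le t+1$ implies $\sum_t\alpha_t=\infty$, the limit is zero.

Next, $\delta_{t-1}\E_{t-1}e_t\le\delta_{t-1}^2-\psi(\delta_{t-1})\le\delta_{t-1}^4$, so
\[
X_{t-1}\E_{t-1}\xi_t\le KC_0\delta_{t-1}^4\le KC_0^3\delta_{t-1}^2X_{t-1}^2 .
\]
On $\Ev$, condition \eqref{eq:driftcondition} therefore holds for all large $t$. From $|\xi_t|\le K(\rho_tR_t+|\delta_{t-1}|)$, the moments $\E_{t-1}\xi_t^4$ are finite, and bounded in $t$ on $\Ev$. Lemma~\ref{lem:energy}, \eqref{eq:comparison} and \eqref{eq:ht} give $\sum_th_t^2<\infty$ on $\Ev$, $\nu_{P_0}$-almost surely. Lemma~\ref{lem:hellinger}(ii), with the two laws exchanged, proves the claim.

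This establishes the absolute continuity in (i). The statement about estimators follows, because events whose $\Law_{P_0}$-probability tends to zero also have vanishing mass under any finite measure that is absolutely continuous with respect to $\Law_{P_0}$.

\emph{Step 4: proof of (ii).}
Choose a model in $\G$ with $\theta^*=0$ and $\kappa=1/w$. For $\eta\in(0,1)$, let $P^\eta\in\G$ be obtained by replacing $x$ with $\eta x$. This leaves $\kappa$ unchanged. In the parameter $\eta\theta$, the recursion under $P^\eta$ is that of the original pair $(x,e)$, started from $A_0=\eta^{-2}$ and $\delta_0=0$. The constants $c_t$ are unaffected by this change of parameter.

Define $N_0^\eta=\eta^{-2}$ and $N_t^\eta=\gamma_tN_{t-1}^\eta+1$. Then Step 1 holds with $N_t^\eta$ in place of $N_t$, with constants independent of $\eta$. Since $\gamma_j=(N_j-1)/N_{j-1}\ge(n_j-1)/j$,
\[
N_t^\eta=N_t+(\eta^{-2}-1)\prod_{j\le t}\gamma_j\ \ge\ n_t+(\eta^{-2}-1)\prod_{j\le t}\frac{n_j-1}{j}.
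\]
By dominated convergence, $\sum_{t\ge1}(N_t^\eta)^{-2}\le\varepsilon_\eta$ for deterministic numbers $\varepsilon_\eta$ that tend to zero with $\eta$. For small $\eta$, every $N_t^\eta$ is thus at least $12$. Taking expectations in \eqref{eq:energy} and summing, with $X_0=0$, gives $\E\sum_tX_t^4\le C\varepsilon_\eta$. By \eqref{eq:comparison} and \eqref{eq:ht}, $\E\sum_th_t^2\le C\varepsilon_\eta$. Lemma~\ref{lem:hellinger}(i) with $s=\sqrt{\varepsilon_\eta}$ and Markov's inequality show that $\TV(\Law_{P^\eta},\Q)\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We first record two sums of \eqref{eq:slope}. Constants depend only on $B$ and $d$, and $\kappa\le C$.

\begin{lemma}
\label{lem:sums}
Under Assumptions~\ref{A21}--\ref{A23}, with $T_n\doteq\sum_{t\le n}|N_t/N_{t-1}-1|$,
\begin{align}
\E\Big|\sum_{t\le n}a_t(\sigma-D_t)-\frac\kappa4S_n\Big|&\le C\Big(\sqrt{S_n}+\sum_{t\le n}a_t^{5/2}\Big),\label{eq:sum1}\\
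\E\Big|\sum_{t\le n}(\sigma-D_t)-\frac\kappa4n\bar a_n\Big|&\le C\Big(\sqrt n+T_n+\sum_{t\le n}a_t^{3/2}\Big).\label{eq:sum2}
\end{align}
Moreover, $T_n\le4n\bar a_n$.
\end{lemma}

\begin{proof}
For \eqref{eq:sum1}, sum \eqref{eq:slope} and use orthogonality of the $\zeta_t$. The term $\E|W_n-W_0|\le C$ is absorbed because $S_n\ge a_1^2\ge1/4$. For \eqref{eq:sum2}, multiply \eqref{eq:slope} by $N_t$ before summing, and note that
\[
\sum_{t\le n}N_t(W_t-W_{t-1})=N_nW_n-W_0-\sum_{t\le n}(N_t-N_{t-1})W_{t-1}
\]
has expected absolute value at most $C(1+T_n)$.

Finally, let $u_t=N_t/N_{t-1}-1$. Then $u_t\le a_{t-1}\le2a_t$ by \eqref{eq:basic}, and $\sum_{t\le n}u_t\ge\sum_{t\le n}\log(1+u_t)=\log N_n\ge0$. Hence $T_n\le2\sum_{t\le n}u_t^+\le4n\bar a_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\epsilon_n=n^{-1/2}+\bar a_n$, which tends to zero because $a_t\to0$. Then $k_n\le n$, $k_n\to\infty$ and $k_n\epsilon_n\to0$. By \eqref{eq:sum2}, $\E|\bar D_n-\sigma|\le C\epsilon_n$. Applying \eqref{eq:sum1} at time $k=k_n$, and using $\sum_{t\le k}a_t\le k$, we obtain
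\[
\E|\hat\kappa_n-\kappa|\le C\bigg(\frac1{\sqrt{S_k}}+\frac{\sum_{t\le k}a_t^{5/2}}{S_k}+\frac{k\epsilon_n}{S_k}\bigg).
\]
All three terms tend to zero, since $S_k\to\infty$ and $a_t\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

For $N_t=(t+1)^\beta$, the stated rate is of the same order as $S_n^{-1/2}$. The lower bound uses a compactly supported analogue of Lemma~\ref{lem:onestep}.

\begin{lemma}
\label{lem:compact}
Let $p=\omega^4$ be a probability density on $\R$, with $\omega$ smooth and compactly supported. For $|u|,|v|\le1$, let $\bar p(z)=\frac12[p(z-u-v)+p(z-u+v)]$. Then $h^2(\bar p,p)\le C(u^2+v^4)$, where $C$ depends only on $\omega$.
\end{lemma}

\begin{proof}
Fix $z$, and put $\omega_\pm=\omega(z-u\pm v)$ and $m=(\omega_+^2+\omega_-^2)/2$. Then
\[
m^2\le\bar p(z)=m^2+\tfrac14(\omega_+^2-\omega_-^2)^2\le m^2+m(\omega_+-\omega_-)^2 ,
\]
so $0\le\sqrt{\bar p(z)}-m\le\frac12(\omega_+-\omega_-)^2\le Cv^2$. Taylor's formula for $\omega^2$ gives $|m-\sqrt{p(z)}|\le C(|u|+v^2)$. Both densities vanish outside a fixed bounded interval, and integrating over it gives the claim.
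\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bound.}
For $\beta\in[1/3,1/2]$, comparison with integrals gives
\[
T_n=O(\log n),\qquad\sum_{t\le n}a_t^{3/2}=O(\sqrt n),\qquad\sum_{t\le n}a_t^{5/2}=O(\sqrt{S_n}),\qquad
\frac{n\bar a_n^2}{S_n}\to\frac{1-2\beta}{(1-\beta)^2}<1 .
\]
In particular, $\sum_{t\le n}(a_t-\bar a_n)^2=S_n-n\bar a_n^2\asymp S_n$. Subtract $\bar a_n$ times the expression in \eqref{eq:sum2} from that in \eqref{eq:sum1}. The unknown $\sigma$ cancels and, since $\bar a_n\sqrt n\le\sqrt{S_n}$,
\[
\E\Big|\sum_{t\le n}(a_t-\bar a_n)\log c_t-\frac\kappa4\sum_{t\le n}(a_t-\bar a_n)^2\Big|\le C\sqrt{S_n}.
\]
Thus $\E|\tilde\kappa_n-\kappa|=O(S_n^{-1/2})$ uniformly on $\mathcal C_B$. The map $u\mapsto d/\max(u,1/B)$ is Lipschitz, which gives the bound for $w^*$.

\emph{Lower bound: the models.}
Let $\beta\in(0,1/2]$ and $d\ge2$. Let $s_t,s_t'$ be independent uniform signs, and define
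\[
m_t=(1-a_t)m_{t-1}+a_ts_t,\qquad m_t'=(1-a_t)m_{t-1}'+a_ts_t',\qquad m_0=m_0'=0 .
\]
We have $|m_t|<1$ for every $t$. The squared weights of the signs in $m_t$ sum to at most $a_t$, so Hoeffding's inequality gives $\PP(|m_t|>1/2)\le2e^{-N_t/8}$, which is summable. Hence $\sup_t|m_t|<1$ almost surely. Choose $r<1$ such that the event $G=\{\sup_t|m_t|\le r\}$ has probability at least $7/8$.

Let $\chi:\R\to[0,1]$ be smooth, equal to one on $[-r,r]$, and supported in $(-1,1)$. Choose $\bar u\in(0,1]$ with $\bar u\sup|\chi''|\le1/2$. Let $U_t$ be i.i.d., independent of the signs, with a density $p$ as in Lemma~\ref{lem:compact} supported in $[\bar u/2,\bar u]$. For $\varepsilon\in[0,\bar u]$, let $P_{(\varepsilon)}$ be the law of
\[
\ell_t(\theta)=\tfrac12\big|\theta-(s_t,\sqrt\varepsilon\,s_t',0,\dots,0)\big|^2+(U_t-\varepsilon/2)\,\chi(\theta_1).
\]
This loss is non-negative and vanishes at $(s_t,\sqrt\varepsilon s_t',0,\dots,0)$, so it is anchored. Its Hessian is Lipschitz with eigenvalues in $[1/2,3/2]$. Furthermore, $\theta^*=0$, $H=I$ and $\kappa=1+\varepsilon$. All these models therefore belong to $\mathcal C_{B_0}$, for some $B_0$ depending only on $\beta$.

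\emph{Lower bound: the evidence.}
Up to an additive constant, $-\log\pi_t$ is a quadratic centred at $(m_t,\sqrt\varepsilon m_t',0,\dots,0)$ plus a multiple of $\chi(\theta_1)$. On $G$, the centre is a stationary point of this strongly convex function, and hence its minimiser. Since $\chi(m_t)=1$ for all $t$ on $G$, completing the square gives, on $G$,
\[
D_t=U_t-\frac\varepsilon2+\frac{1-a_t}2\big[(s_t-m_{t-1})^2+\varepsilon(s_t'-m_{t-1}')^2\big]
=\frac{1-a_t}2(s_t-m_{t-1})^2+V_t ,
\]
where
\[
V_t\doteq U_t+u_t+v_ts_t',\qquad
u_t\doteq\frac\varepsilon2\big[(1-a_t)(m_{t-1}')^2-a_t\big],\qquad
v_t\doteq-\varepsilon(1-a_t)m_{t-1}' .
\]
The sequence $(V_t)$ is independent of $(s_t)$, and equals $(U_t)$ when $\varepsilon=0$. The total variation distance between the laws of $(c_1,\dots,c_n)$ under $P_{(\varepsilon)}$ and $P_{(0)}$ is therefore at most
\begin{equation}
\label{eq:twopoint}
2\,\PP(G^c)+\TV\big(\mathrm{law}(V_1,\dots,V_n),\,p^{\otimes n}\big).
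\end{equation}

Let $\mu$ be the law of $(V_t,s_t')_{t\ge1}$. Given the past, $V_t$ has density $\bar p_t(z)=\frac12[p(z-u_t-v_t)+p(z-u_t+v_t)]$. Let $\nu$ draw $V_t$ from $p$, and then draw $s_t'$ from its conditional law under $\mu$ given $V_t$ and the past, or uniformly if $\bar p_t(V_t)=0$. By Lemma~\ref{lem:compact}, the two kernels satisfy
\[
h_t^2=h^2(\bar p_t,p)\le C\varepsilon^2\big[(m_{t-1}')^4+a_t^2\big].
\]
Under $\mu$, $\E(m_{t-1}')^4\le3a_{t-1}^2\le12a_t^2$, so $\E\sum_{t\le n}h_t^2\le C\varepsilon^2S_n$.

Take $\varepsilon=\varepsilon_0S_n^{-1/2}$ with $\varepsilon_0\le\bar u/2$, so that $\varepsilon\le\bar u$. By Lemma~\ref{lem:hellinger}(i) with $s=1/128$ and Markov's inequality, the second term of \eqref{eq:twopoint} is at most $128C\varepsilon_0^2+1/8$. For a small enough $\varepsilon_0$, independent of $n$, the whole of \eqref{eq:twopoint} is at most $1/2$.

The two calibrated strengths differ by $d\varepsilon/(1+\varepsilon)\ge\varepsilon$. By Le Cam's two-point argument, the risks of any evidence-based estimator under the two models sum to at least $\varepsilon(1-\TV)\ge\varepsilon/2$. One of them is thus at least $\varepsilon_0S_n^{-1/2}/4$.
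\end{proof}

\end{document}
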